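\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{hypothesis}{Iteration Hypothesis}

\newcommand{\Real}{\mathbb R}
\newcommand{\Int}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}

\title{Parallel Farthest Point Sampling:\\ P-Completeness in the Plane, and Exact Speed-Ups\\ on Quantized or Randomly Sampled Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{\centering Abstract}

\textit{Point cloud networks choose their pooling locations by farthest point sampling (FPS), one point at a time. This paper studies how much of that sequential work is necessary.}

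\textit{We prove that FPS is P-complete already in the plane. Moreover, an algorithm with polynomial work and depth $I^{1-\gamma}$ for $I$ planar points, $\gamma>0$, would give a polynomial parallel speed-up for the iteration of every Boolean circuit. Time-lock puzzles assume that no such speed-up exists.}

\textit{We then give one deterministic algorithm that computes FPS exactly in fixed dimension, with near-linear work on the following inputs. On a surface quantized to a grid of side $U$ its depth is $\tilde O(U)$, with ties broken by the algorithm. This exponent is optimal under the same assumption on iteration. On $I$ independent samples from a fixed triangle mesh or closed $C^2$ surface, with density bounded above and below, its depth is $\tilde O(I^{2/5})$ with high probability.}

\section{Introduction}

Networks for point clouds, like networks for images, alternate convolutions with reductions of resolution. On an image the reduced grid is known in advance. On a point cloud $X$ one has to decide which points to keep. The standard choice, made in PointNet++ \cite{qi} and in the Point Convolutional Neural Networks (PCNN) of Atzmon, Maron and Lipman \cite{pcnn}, is farthest point sampling (FPS). Starting from a point $x_1$, it orders the cloud by the rule
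\begin{equation}\label{e:fps}
x_{i+1}\in\operatorname*{argmax}_{x\in X}\ \dist\big(x,\set{x_1,\dots,x_i}\big),
\end{equation}
and keeps an initial segment $X^*$.

The convolutions of PCNN are tensor contractions, and these parallelize completely. The rule \eqref{e:fps} appears not to, and its cost is named in \cite{pcnn} as part of the main limitation of that framework. Recent exact implementations make each step cheaper but still select one point per step \cite{radius,resident,certskip}.

We ask whether this is unavoidable, in three settings: (i) arbitrary clouds in low dimension; (ii) clouds with coordinates of limited precision, such as voxelized surfaces; and (iii) random samples of a surface. The cost we study is \emph{depth}, the running time when polynomially many processors are available.

For (i) it is unavoidable, under standard assumptions. We construct a planar cloud of $O(Tn^2)$ points whose FPS carries out $T$ iterations of a given Boolean circuit with $n$ gates (Theorem \ref{t:hard}). Hence planar FPS is P-complete. It has no polynomial parallel speed-up either, unless the iteration of every circuit has one. We call the assumption that this does not happen the \emph{Iteration Hypothesis}.

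For (ii) and (iii) most of the sequential steps can be removed. Our algorithm treats one dyadic range of distances at a time, and selects at once all points that are farthest within their own neighborhood. The result is an exact FPS ordering, and the number of rounds is at most the length of the longest chain of nearby selections. Quantization keeps chains short because it leaves few distinct distances. Random sampling keeps them short because it blurs the moment at which a hole in the selected set is filled. Table \ref{tab:main} lists the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
input & depth achieved & depth excluded\\
\midrule
arbitrary cloud of $I$ points & $I$ & $I^{1-\gamma}$\\
surface quantized to a grid of side $U$, free choice of ties & $U$ & $U^{1-\gamma}$\\
arbitrary cloud, relative error $\eps$ allowed in each step & $1/\eps$ & $(1/\eps)^{1-\gamma}$\\
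$I$ random points of a fixed surface, as in Theorem \ref{t:random}(a) & $I^{2/5}$ & open\\
\bottomrule
\end{tabular}
\caption{Depth of FPS in fixed dimension $d\ge2$, up to logarithmic factors in $I$ and in the spread of the cloud. The last column holds for every $\gamma>0$ under the Iteration Hypothesis.}\label{tab:main}
\end{table}

\section{Previous Work}

We review FPS and the relevant parts of parallel complexity. For the general theory see \cite{ghr}.

\paragraph{Farthest point sampling.}
The rule \eqref{e:fps} gives a 2-approximation for $k$-center clustering \cite{gonzalez} and is a classical method for progressive sampling \cite{eldar}. In fixed dimension it can be computed sequentially in near-linear time when the spread is polynomial \cite{hm}. Approximate orderings can be assembled from nets at geometrically decreasing radii \cite{ehs}. The upper bound $1/\eps$ in Table \ref{tab:main} is in essence a parallel form of that idea, and the matching lower bound is the new part. Similarly, Delaunay refinement can be parallelized once its insertion order is relaxed \cite{stu}.

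\paragraph{Acceleration for point cloud networks.}
Current methods prune distance updates \cite{radius,certskip}, improve the placement of data \cite{resident}, or prune candidates and reuse samples across layers \cite{flash}. The dependence between consecutive steps is listed in \cite{radius} among the main obstacles. We know of no earlier bound on the depth of exact FPS of surfaces that is polynomially smaller than the number of points selected.

\paragraph{Hardness of greedy algorithms.}
The closest earlier result is that of Kindervater, Lenstra and Shmoys \cite{kls}. They showed that the farthest insertion heuristic for the traveling salesman problem, which adds cities in the order \eqref{e:fps}, is P-complete when the input is a distance matrix. Computing the greedy independent set is P-complete \cite{cook}, even in planar graphs of degree three \cite{miyano}, and so is evaluating planar circuits \cite{gold,mccoll}. Our reduction uses these ideas for its logical part. The new difficulty in the plane is that the priorities cannot be prescribed: they are distances to points that FPS itself has chosen at all coarser scales. The use of size-efficient reductions to exclude polynomial speed-ups follows Condon \cite{condon}, and the Iteration Hypothesis is a worst-case form of assumptions made in \cite{rsw,vdf}.

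\paragraph{Parallel greedy algorithms.}
Selecting locally dominant elements is a familiar way to reproduce a greedy algorithm \cite{preis,bfs}. For independent sets with independent random priorities, it takes $O(\log I)$ rounds \cite{bfs,fn}. We borrow both this rule and the counting of monotone paths. In FPS, however, the priorities change during the run, and at coarse scales they are almost deterministic even for a random cloud.

\section{Method}

\paragraph{Notations.}
The dimension $d$ is fixed, and constants may depend on it. A cloud is a set $X\subset\Real^d$ of $I\ge2$ points. Its \emph{spread} is the ratio of its largest to its smallest pairwise distance, and $\Delta$ denotes twice the spread. An \emph{FPS ordering} is any ordering that satisfies \eqref{e:fps}. The distance attained by $x_{i+1}$ in \eqref{e:fps} is its \emph{radius}, and $x_1$ has radius $\infty$. An ordering is \emph{$\eps$-approximate} if every step attains at least $1-\eps$ times the maximum.

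We measure work and depth on a concurrent-read parallel random access machine. For real coordinates, arithmetic, comparisons and rounding have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $I$ and $\Delta$.

\paragraph{Goal.}
Given $X$ and $x_1\in X$, we want a complete FPS ordering, and with it every sample $X^*$, using near-linear work and few parallel rounds.

\subsection*{Phases and cells}
The algorithm has one \emph{phase} for each power of two $R$, in decreasing order. At the start of phase $R$, every point is within distance $2R$ of the set $P$ selected so far. The phase ends when every point is within distance $R$ of a selected point. There are $O(\log\Delta)$ phases.

In phase $R$ we divide space into cubic \emph{cells} of side $R/d$. Two cells are \emph{adjacent} if their distance is at most $2R$, so a cell is adjacent to itself. They are \emph{close} if some cell is adjacent to both. We use the same words for points, according to their cells. A cell is close to at most $\nu=\nu(d)$ cells. We color each cell by its index vector modulo a constant, chosen so that distinct close cells have distinct colors.

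\subsection*{Keys}
Fix a non-decreasing function $g$. For exact FPS we take $g(r)=r$. If $Z$ is the set selected so far in the current phase, the \emph{key} of $x\in X$ is
\begin{equation}\label{e:key}
\kappa_Z(x)=
\begin{cases}
\big(g(\dist(x,P\cup Z)),\ \mathrm{color}(x),\ x\big) & \dist(x,P\cup Z)>R,\\
-\infty & \text{otherwise.}
\end{cases}
\end{equation}
Keys are compared lexicographically. The key of $x$ can only decrease as $Z$ grows. Since $\dist(x,P)\le2R$, it depends only on the points of $Z$ adjacent to $x$.

The \emph{sequential process} repeatedly selects the point of largest key, until all keys are $-\infty$. For $g(r)=r$ this is FPS with a particular rule for ties, which does not depend on the order in which $X$ is supplied. The process selects at most one point per cell in each phase.

\subsection*{Parallel rounds}
A point is a \emph{winner} if its key is not $-\infty$ and no adjacent point has a larger key. A \emph{round} records the keys of all winners and adds all of them to $Z$. When no winner remains, the points of $Z$ are sorted by decreasing recorded key and appended to the output.

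\section{Properties}

We first show that the algorithm is exact. We then give the lower bounds, followed by the upper bounds for quantized and random clouds.

\subsection{Exactness and cost}

A \emph{chain} is a subsequence of the points selected by the sequential process in one phase, in which consecutive points are close.

\begin{lemma}\label{l:alg}
The parallel rounds produce the same ordering as the sequential process. If every chain has at most $\ell$ points, the algorithm has work $O(I\log I\log\Delta)$ and depth $O(\ell\log I\log\Delta)$.
\end{lemma}

\begin{proof}
Let $y_1,y_2,\dots$ be the sequential selections in a phase. Put $Y_j=\set{y_1,\dots,y_j}$ and $\kappa_j=\kappa_{Y_{j-1}}(y_j)$. The keys $\kappa_j$ strictly decrease. We show by induction on the rounds that $Z$ consists of points $y_j$, recorded with their keys $\kappa_j$, and that with each $y_j$ it contains all earlier selections adjacent to $y_j$.

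Assume this, and let $y_j\notin Z$. All points of $Z$ adjacent to $y_j$ precede it, so
\begin{equation}\label{e:mono}
\kappa_j\le\kappa_Z(y_j).
\end{equation}
Let $x$ be a winner with key $\kappa$, and let $j$ be the number of indices $i$ with $\kappa_i>\kappa$. By \eqref{e:mono}, every point of $Y_j$ adjacent to $x$ lies in $Z$, since otherwise it would beat $x$. Hence $\kappa_{Y_j}(x)\ge\kappa$. The sequential process therefore makes another step, and
$$\kappa\le\kappa_{Y_j}(x)\le\kappa_{j+1}\le\kappa.$$
So $x=y_{j+1}$, its key is correct, and the induction continues.

Next suppose that $y_j\notin Z$ and that all earlier selections close to $y_j$ lie in $Z$. For every $x$ adjacent to $y_j$,
$$\kappa_Z(x)\le\kappa_{Y_{j-1}}(x)\le\kappa_j\le\kappa_Z(y_j),$$
so $y_j$ wins. Thus $y_j$ is selected no later than the round given by the length of the longest chain ending at $y_j$.

To implement a phase, sort the points into cells and store the largest key of each cell. After a round, recompute distances and maxima only in cells adjacent to a winner, and look for new winners only in cells close to one. Each cell holds at most one winner during the phase, so each cell is processed $O(1)$ times. With parallel sorting and prefix sums, a round has depth $O(\log I)$ and a phase has work $O(I\log I)$.
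\end{proof}

\subsection{Hardness}

\paragraph{Overview.}
The construction rests on three observations.
\begin{enumerate}
\item Started at a corner of a square, FPS selects a dyadic grid before anything else, whatever other points the square contains. This gives control of all coarse scales.
\item Points on small circles around the grid points are then selected by the rule of a greedy independent set. This rule can evaluate any circuit.
\item The priorities are distances to the grid. Using Gaussian integers, a grid cell with $m\times m$ pixels accommodates $m^{2-o(1)}$ different priorities in each required direction.
\end{enumerate}

Let $F:\set{0,1}^w\to\set{0,1}^w$ be given by a circuit with $n$ gates of fan-in at most two, inputs included, listed in topological order. Let $F^T$ denote its $T$-th iterate. The following theorem is proved in Appendix \ref{a:hard}.

\begin{theorem}\label{t:hard}
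Given $F$, an input $b\in\set{0,1}^w$ and $T\ge1$, put $L=Tn^2$. In space $O(\log L)$ one can construct a cloud $X\subset\set{0,\dots,U}^2$ containing the origin, with
$$I=O(L),\qquad U\le L^{1+o(1)},$$
and points $z_1,\dots,z_w\in X$ with the following property. In every FPS ordering that starts at the origin, $z_j$ is among the first $I/4$ points if and only if the $j$-th bit of $F^T(b)$ is $1$. The same holds for every $\eps_0$-approximate ordering that starts at the origin, for some $\eps_0\ge L^{-1-o(1)}$.
\end{theorem}

For the quantitative consequences we use the following assumption. If it failed, long repeated squarings and hash chains could be evaluated polynomially faster in parallel, contrary to what is assumed in \cite{rsw,vdf}.

\begin{hypothesis}
For no $\gamma>0$ can $F^T(b)$ be computed for all $F,b,T$ with work $(nT)^{O(1)}$ and depth $T^{1-\gamma}n^{O(1)}$.
\end{hypothesis}

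\begin{corollary}\label{c:hard}
Consider clouds in $\set{0,\dots,U}^2$ with a given starting point.
\begin{enumerate}
\item[(a)] With ties broken by index, it is P-complete to decide whether a given point is in the first quarter of the FPS ordering.
\item[(b)] Assume the Iteration Hypothesis, and let $0<\gamma<1$. No algorithm with work polynomial in $I$ and $U$ finds an FPS ordering in depth $O((I+U)^{1-\gamma})$, however it breaks ties. No algorithm with work polynomial in $I$, $U$ and $1/\eps$ finds an $\eps$-approximate ordering in depth $(1/\eps)^{1-\gamma}(\log U)^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The problem in (a) is in P, and Theorem \ref{t:hard} with $T=1$ reduces circuit evaluation to it. For (b), a computation in space $O(\log L)$ can be done with work $L^{O(1)}$ and depth $(\log L)^{O(1)}$. Either algorithm would therefore compute $F^T(b)$ with polynomial work and depth $L^{1-\gamma+o(1)}$.
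\end{proof}

The choice of starting point does not help. In $X\cup(X+(4U,4U))$, the second point of any FPS ordering is a corner of the copy that does not contain the first. From then on that copy is ordered as if it were alone, and the proof of Theorem \ref{t:hard} applies from any corner.

On the line, by contrast, FPS has depth $\tilde O(1)$. The intervals cut out by the points of $P$ evolve independently, and each receives at most four points in a phase.

\subsection{Quantized and approximate sampling}

The next theorem matches both lower bounds of Corollary \ref{c:hard}(b).

\begin{theorem}\label{t:grid}
\begin{enumerate}
\item[(a)] Let $X\subset\set{0,\dots,U}^d$, where $U\ge2$, and let $K\ge1$ and $\alpha>0$. Suppose that for every $1\le R\le U$ the cloud can be covered by $K(U/R)^\alpha$ balls of radius $R$. Then the algorithm finds an FPS ordering with work $O(I\log^2U)$ and depth
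$$O\big((KU^\alpha)^{2/(\alpha+2)}\log^2U\big).$$
\item[(b)] For every cloud and every $0<\eps<1$, an $\eps$-approximate ordering can be found with work $O(I\log I\log\Delta)$ and depth $O(\eps^{-1}\log I\log\Delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consecutive points of a chain have different colors. So the pair formed by the first two entries of the key strictly decreases along a chain. Its length is therefore at most a constant times the number of values that the first entry can take.

In (a), squared distances are integers, so there are $O(R^2+1)$ values. The length is also at most the number of occupied cells. For $1\le R\le U$ this gives the bound
$$O\big(\min\set{R^2,K(U/R)^\alpha}\big)=O\big((KU^\alpha)^{2/(\alpha+2)}\big),$$
and for other $R$ it gives $O(1)$.

In (b), take $g(r)=\lceil r/(\eps R)\rceil$, which has $O(1/\eps)$ values on $(R,2R]$. Each selection falls short of the maximal distance by less than $\eps R$, and the maximum exceeds $R$. In both cases Lemma \ref{l:alg} finishes the proof.
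\end{proof}

Planar clouds and voxelizations of a fixed surface satisfy (a) with $\alpha=2$ and constant $K$, so their depth is $\tilde O(U)$. For a fully voxelized surface this is $\tilde O(\sqrt I)$. Every cloud in a three-dimensional grid satisfies (a) with $\alpha=3$, which gives $\tilde O(U^{6/5})$.

\subsection{Random samples}

\paragraph{Overview.}
On a surface, phase $R$ has about $R^{-2}$ occupied cells, with about $M=IR^2$ samples each. Apart from a few cells near the edges of a mesh, we show that the randomness of the samples spreads the radius of a selection over a relative range of at least $M^{-2/3}$, up to logarithms. A long chain needs many nearby radii in decreasing order, so chains have length $\tilde O(\min\set{R^{-2},M^{2/3}})$ there. The two terms meet at $I^{2/5}$.

A \emph{triangle mesh} is a finite union of non-degenerate triangles, any two of which are disjoint or meet in a common edge or vertex. The following theorem is proved in Appendix \ref{a:random}.

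\begin{theorem}\label{t:random}
Let $X$ consist of $I$ independent samples from a probability measure $\mu$ on $\Real^d$. In each case below, with probability $1-O(1/I)$ and for all starting points in $X$, the algorithm finds an FPS ordering with work $O(I\log^2I)$ and the stated depth.
\begin{enumerate}
\item[(a)] Let $S$ be a triangle mesh, or a compact embedded $C^2$ surface without boundary. If $\mu$ has a density on $S$ that lies between two positive constants, the depth is $O(I^{2/5}\log^3I)$. The constants depend on $S$ and on the density bounds.
\item[(b)] If $\mu$ has any density on $[0,1]^d$ bounded by $\phi\le I$, the depth is $O(\sqrt{\phi I}\log^3I)$. The constants depend only on $d$.
\end{enumerate}
\end{theorem}

Random sampling does not remove the hardness altogether. The next statement is proved in Appendix \ref{a:hard}.

\begin{proposition}\label{p:avg}
Let $F,b,T,L$ be as in Theorem \ref{t:hard}. There are an explicit density bounded by $4$ on the unit square, $w$ marked disks, and integers $k\le I\le L^{3+o(1)}$ such that the following holds with probability at least $1-1/L$. If $I$ independent samples are ordered by FPS, starting from the one nearest to the origin, then the $j$-th disk contains one of the first $k$ points if and only if the $j$-th bit of $F^T(b)$ is $1$.
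\end{proposition}

So a machine that achieved depth $I^{1/3-\gamma}$ with polynomial work in Theorem \ref{t:random}(b), for $d=2$ and $\phi=4$, would also give a randomized polynomial speed-up for iteration.

\section{Conclusions}

The sampling step in the pooling layer of a point cloud network can carry out an arbitrary polynomial-time computation, even in the plane. Doing so requires many finely ordered distances. Quantized and randomly sampled surfaces offer fewer of them, and there a simple local rule computes FPS exactly in polynomially fewer rounds.

Several questions remain. The lower bounds on depth are conditional, as P-completeness alone does not separate P from NC. We do not know whether the exponent $2/5$ is optimal, and polylogarithmic depth for random samples of a fixed surface is not excluded. For bounded planar densities there is a gap between the exponents $1/3$ and $1/2$. We have not shown that Theorem \ref{t:grid}(a) is optimal for $\alpha>2$. Finally, the algorithm has not been tested, and its constants grow quickly with the dimension.

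\appendix
\section{Proofs}

\subsection{Encoding a circuit in a planar cloud}\label{a:hard}

A \emph{grid circuit} is a finite subgraph of the grid $\Int^2$, with all degrees between $1$ and $3$, together with a linear order on its nodes and a sign on each edge. The value of a node is the AND of the values of its earlier neighbors, each negated if the connecting edge is negative. An empty AND equals $1$.

\begin{proof}[Proof of Theorem \ref{t:hard}]
By Lemma \ref{l:layout} below, the bits of $F^T(b)$ are values of nodes in a grid circuit $G$ contained in a square of side $O(\sqrt L)$. We build the cloud at this scale and clear denominators at the end.

\smallskip\noindent\emph{Conflict graph.}
Double all coordinates of $G$. Its nodes and the midpoints of its edges are now lattice points, which we call \emph{sites}. Two sites are at distance $1$ exactly when they are a node and the midpoint of an incident edge. Draw a circle of radius $0.35$ around each site. A point of this circle that faces a site at distance $1$ is a \emph{port}.

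At a node, place points at steps of $45^\circ$ along a shortest arc that contains all its ports. This arc spans at most $180^\circ$. The node is \emph{represented} by its middle port if it has three, and by any of its ports otherwise. At a midpoint, place points along a half circle joining the two ports, at steps of either $45^\circ$ or $36^\circ$.

Join consecutive points of each arc, and join facing ports. The resulting graph $H$ is a subdivision of $G$ with $Q=O(L)$ vertices. Joined vertices are at distance at most $0.30$. All other pairs are at distance more than $0.41$:
\begin{itemize}
\item On one circle the distance is at least $0.7\sin36^\circ>0.41$.
\item Suppose the sites are at distance $1$. Each point is either the facing port or at least $36^\circ$ away from it. If neither is the facing port, the distance is at least $1-0.7\cos36^\circ>0.43$. If exactly one is, the squared distance is at least $0.65^2+0.35^2-0.455\cos36^\circ>0.176$.
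\item For other pairs of sites the distance is at least $\sqrt2-0.7$.
\end{itemize}

Order the vertices of $H$ by going through the nodes $v$ of $G$ in order. For each edge from an earlier node to $v$, list the interior vertices of its path, in the direction of $v$. Then list the representative of $v$.

The \emph{greedy independent set} takes a vertex exactly when it has taken no earlier neighbor. Along a path, membership therefore alternates. The representative of $v$ is taken exactly when none of the last interior vertices of its incoming paths is taken. So a path with an odd number of interior vertices acts as a positive edge, and one with an even number acts as a negative edge. The two options at a midpoint differ by one vertex, and we choose the one that gives the sign of the edge. By induction, a representative is taken if and only if its node has value $1$. Let $z_1,\dots,z_w$ represent the output nodes.

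\smallskip\noindent\emph{Priorities.}
Identify the plane with $\mathbb C$. Only finitely many directions were used on the circles. For each, fix a rational point $\zeta$ of the unit circle within $0.01$ of it. Let $q$ be a common denominator of these points, an absolute constant.

For an integer $m$, the number of Gaussian integers $a$ with $|a-35m|\le m/2$ is of order $m^2$. An integer of size $O(m^2)$ has $m^{o(1)}$ representations as a sum of two squares \cite{hardy}. Hence these $a$ have $m^{2-o(1)}$ distinct moduli. Take the least $m$ for which there are at least $Q$, so that $m\le Q^{1/2+o(1)}$, and choose $|a_1|>\dots>|a_Q|$.

Move the $i$-th vertex of $H$, with site $p$ and rational direction $\zeta$, to
$$p+\frac{\zeta a_i}{100m}.$$
It moves by at most $0.0035+0.005<0.01$. Now joined vertices are at distance less than $0.32$, and other pairs are at distance more than $0.39$. The distance from the $i$-th vertex to $\Int^2$ is
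\begin{equation}\label{e:rho}
\rho_i=\frac{|a_i|}{100m}\in[0.345,0.355],\qquad\text{and}\qquad\rho_i-\rho_{i+1}\ge10^{-4}m^{-2}.
\end{equation}
The last inequality holds because $|a_i|^2-|a_{i+1}|^2\ge1$ and $|a_i|+|a_{i+1}|\le71m$.

\smallskip\noindent\emph{The cloud.}
Choose $Q$ further lattice points, at distance at least $2$ from each other and from all sites. Put a \emph{sentinel} at distance $0.33$ to the right of each. After a translation, everything lies in $[1,N-1]^2$, where $N=O(\sqrt L)$ is a power of two. Let
$$\Lambda=\set{0,\dots,N}^2,\qquad \Omega=\set{x\in[0,N]^2:\ 0.1\le\dist(x,\Lambda)\le0.3}.$$
Let $X_0$ consist of $\Lambda$, the vertices of $H$ and the sentinels. Put
$$k=|\Lambda|+Q,\qquad \eps_0=\frac{10^{-5}}{m^2+N^2}.$$
Form $X$ by adding points of $\Omega\cap\frac1{100}\Int^2$ to $X_0$ until $|X|=4k$. There is room, since at most $5|\Lambda|$ points are needed.

By Lemma \ref{l:run}, the first $k$ points of an $\eps_0$-approximate ordering from the origin meet $H$ in its greedy independent set. Multiplying by $100qm$ makes all coordinates integers, with $U=100qmN\le L^{1+o(1)}$. Every object is indexed by $O(\log L)$ bits, and the ranks of vertices and of moduli can be found by counting. So the construction runs in space $O(\log L)$.
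\end{proof}

\begin{lemma}\label{l:layout}
In space $O(\log L)$ one can construct a grid circuit, contained in a square of side $O(n\sqrt T)$, with $w$ marked nodes whose values are the bits of $F^T(b)$.
\end{lemma}

\begin{proof}
This is a standard planar layout. At a constant factor in $n$, write $F$ with two-input AND gates whose inputs may be negated, with the inputs numbered first and the outputs last. Signal $i$ travels to the right along row $i$. Each gate $i$ has two columns of its own, to the right of those of earlier gates. In each column a wire branches from the row of one input and rises to row $i$. The first wire turns right, and the second meets it at an AND node. After the last gate the other rows end, and the outputs descend to rows $1,\dots,w$ along nested paths.

Rescale by a constant, and replace each crossing by a fixed grid drawing of a planar crossover circuit \cite{gold,mccoll}. Such a circuit exchanges $u$ and $v$ by computing $(u\oplus v)\oplus u$ and $(u\oplus v)\oplus v$. Giving each fan-out its own node keeps all degrees at most $3$. This yields a tile of side $O(n)$ that computes $F$.

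Concatenate $T$ tiles in rows of $\lceil\sqrt T\,\rceil$. Rotate every second row by $180^\circ$, and join consecutive rows by nested U-turns. Feed the first tile from nodes of value $1$ through edges whose signs encode $b$. Order the nodes tile by tile, column by column, along each wire, and topologically inside each crossover.
\end{proof}

The first half of the next proof is a stable form of the known dyadic behavior of FPS on a square; compare \cite{ls}.

\begin{lemma}\label{l:run}
Let $X$ be finite with $X_0\subset X\subset X_0\cup\Omega$, and let $x_1=0,x_2,\dots,x_k\in X$. Write $D_i(x)=\dist(x,\set{x_1,\dots,x_i})$ and $r_i=\max_XD_i$. Suppose that
\begin{equation}\label{e:tol}
D_i(x_{i+1})\ge r_i-\eps_0\max\set{1,r_i}\qquad(1\le i<k).
\end{equation}
Then the vertices of $H$ among $x_1,\dots,x_k$ form its greedy independent set.
\end{lemma}

\begin{proof}
We first show that $\Lambda$ is selected before any other point. We proceed in stages. Each stage has a radius $1\le r\le\sqrt2N$ and a set of \emph{targets} in $\Lambda$, at mutual distances larger than $r$. Let $D$ be the distance to the points selected in earlier stages. We shall have $D=r$ at all targets, and for every $x\in[0,N]^2$,
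\begin{equation}\label{e:peak}
D(x)^2\le r^2-|x-c|^2\quad\text{for some target } c.
\end{equation}
A point of $X$ that is not a target is at distance at least $0.1$ from all targets. By \eqref{e:peak} it has $D\le r-1/(200r)<r-\eps_0r$. Unselected targets stay at distance $r$ from the selected set. So \eqref{e:tol} forces all targets to be selected next, in some order.

The first target is $(N,N)$, with $r=\sqrt2N$. Here \eqref{e:peak} follows from $u^2+(N-u)^2\le N^2$ for $0\le u\le N$.

The next targets are $(N,0)$ and $(0,N)$, with $r=N$. By symmetry take $x=(N-u,v)$ with $u,v\ge0$ and $u+v\le N$. Then
$$D(x)^2=N^2+u^2+v^2-2N\max\set{u,v}\le N^2-u^2-v^2.$$

Now suppose that the grid of spacing $\lambda\ge2$ has been selected. The next targets are the centers of its squares, with $r=\lambda/\sqrt2$. They are followed by the midpoints of the sides, with $r=\lambda/2$. In both stages every $x$ is a convex combination $\sum_j\beta_jp_j$ of selected points at distance $r$ from one target $c$. In the first stage these are the corners of a square. In the second they are the ends of a side and the center of the square. The identity
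$$\sum_j\beta_j|x-p_j|^2=r^2-|x-c|^2$$
gives \eqref{e:peak}. The two stages complete the grid of spacing $\lambda/2$. By induction, the first $|\Lambda|$ points are $\Lambda$.

From then on the current distances are as follows. An unselected vertex of $H$ has its distance $\rho_i$ if none of its neighbors has been selected, and less than $0.32$ otherwise. An unselected sentinel has distance $0.33$. A point of $\Omega$ has distance at most $0.3$. By \eqref{e:rho} and \eqref{e:tol}, each step selects the earliest unselected vertex of $H$ without a selected neighbor, as long as one exists. This produces the greedy independent set. The remaining steps, fewer than $Q$, select sentinels.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:avg}]
Take the uniform distribution on the union of $\Omega$ with the disks of radius $\eps_0/4$ around the points of $X_0$, intersected with $[0,N]^2$. Mark the disks around $z_1,\dots,z_w$. The area of $\Omega$ is $0.08\pi N^2>N^2/4$, so after rescaling to the unit square the density is at most $4$.

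Each of the $O(L)$ disks has mass at least a constant times $\eps_0^2/N^2\ge L^{-3-o(1)}$. So $L^{3+o(1)}$ samples hit all of them with probability at least $1-1/L$. Replace every sample in a disk by the center of that disk. This changes distances by at most $\eps_0/2$. It turns the FPS ordering into a sequence that satisfies \eqref{e:tol}, and Lemma \ref{l:run} applies.
\end{proof}

\subsection{Chains in random clouds}\label{a:random}

Let $P_t$ be the set of points of radius larger than $t$ in the ordering computed by the algorithm. Its points are more than $t$ apart, and every point of $X$ is within distance $t$ of it.

Fix a phase $R$ and an integer $J$. Put $s=R/J$ and $t_j=2R-js$, and divide $(R,2R]$ into the \emph{windows} $(t_{j+1},t_j]$, $0\le j<J$. For a cell $c$ define
$$W(c,j)=\set{x\in c:\ t_{j+1}<\dist(x,P_{t_j})\le t_j}.$$
A point selected in $c$ with radius in window $j$ lies in $W(c,j)$. We call this point \emph{unlikely} if
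$$I\mu(W(c,j))\le\theta:=\frac1{32\nu^2}.$$

\begin{proof}[Proof of Theorem \ref{t:random}]
In both cases, a union bound shows that all pairwise distances exceed $I^{-4}$ with probability $1-O(1/I)$. So it suffices to consider $O(\log I)$ phases, in each of which the support of $\mu$ meets $I^{O(1)}$ cells. We may assume that $I$ is large. Put
$$J=\lceil I^{2/5}\log I\rceil\ \text{ in (a)},\qquad J=\lceil\sqrt{\phi I}\log I\rceil\ \text{ in (b)}.$$
Apply Lemma \ref{l:chain} and take a union bound over phases and starting points. With probability $1-O(1/I)$, no chain of $2J$ points contains $J$ unlikely points. By Lemma \ref{l:alg}, it remains to show that in every phase at most $J$ selected points fail to be unlikely. Recall that a cell receives at most one point in a phase, and note that only $O(1)$ points of $P_{t_j}$ are within distance $2R$ of a cell.

\smallskip\noindent\emph{Case (b).}
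If $R^{-d}\le\sqrt{\phi I}$, fewer than $J$ cells are occupied. Otherwise $W(c,j)$ lies in $O(1)$ spherical shells of volume $O(R^{d-1}s)$. So $I\mu(W(c,j))=O(\phi IR^d/J)=O(1/\log I)$, and every selected point is unlikely.

\smallskip\noindent\emph{Case (a).}
For each cell $c$ that meets $S$, fix $z\in c\cap S$. Call $c$ \emph{regular} if, after a rigid motion taking $z$ to the origin and a scaling by $1/R$, the surface coincides in the ball $B(0,10)$ with the graph of a $C^2$ map
$$\psi:\set{u\in\Real^2:|u|\le10}\to\Real^{d-2},\qquad\psi(0)=0,\quad\|D\psi\|,\|D^2\psi\|\le0.01.$$
On a closed $C^2$ surface all cells are regular once $R$ is small. On a mesh, the distance from a point of one triangle to any other triangle is at least a constant times its distance to the edges. So only the cells within $O(R)$ of an edge can be irregular, and there are $O(1/R)$ of them.

For every cell and all small $R$,
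\begin{equation}\label{e:crude}
\mu(W(c,j))=O(Rs).
\end{equation}
On a mesh this holds because a plane meets the shell $t-s<|x-p|\le t$ in area at most $\pi(t^2-(t-s)^2)$. On a $C^2$ surface it follows from Lemma \ref{l:shell}, in which $\mu(V)=O(R^2)$.

For a sharper bound, consider
$$V=\set{x\in B(z,2R):\ \dist(x,P_{t_j})>t_j}.$$
This set contains no sample, and it is a ball with $O(1)$ balls removed. Such sets form a family of bounded VC dimension. By the $\eps$-net theorem \cite{hw}, with probability $1-O(1/I)$ every member of the family that contains no sample has measure $O(\log I/I)$. On this event, with $M=IR^2$, Lemma \ref{l:shell} gives for every regular cell
\begin{equation}\label{e:fine}
I\mu(W(c,j))=O\left(\frac{M^{2/3}\log^{1/3}I}{J}+\frac{M}{J^{3/2}}\right).
\end{equation}
There are three ranges of $R$.
\begin{itemize}
\item If $R\ge I^{-1/5}$, only $O(I^{2/5})$ cells are occupied, which is fewer than $J$.
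\item If $I^{-3/10}<R<I^{-1/5}$, then $M\le I^{3/5}$, and \eqref{e:fine} is $O(\log^{-2/3}I)$. So every point selected in a regular cell is unlikely. There are only $O(I^{3/10})$ other cells.
\item If $R\le I^{-3/10}$, then \eqref{e:crude} gives $I\mu(W(c,j))=O(IR^2/J)=O(1/\log I)$. So every selected point is unlikely.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{l:chain}
Let $\mu$ be non-atomic, with support meeting at most $K$ cells of phase $R$. Draw $I$ independent samples and start from the first. The probability that some chain of $2J$ points contains $J$ unlikely points is $O(\sqrt I\,K\,2^{-J})$.
\end{lemma}

\begin{proof}
Condition on $x_1$, and replace the other samples by a Poisson process of intensity $I\mu$. This process has exactly $I-1$ points with probability of order $I^{-1/2}$. It therefore suffices to prove the bound $K2^{-J}$ in the Poisson model.

Fix $t$, and let $P\subset X$ contain $x_1$. Then $P_t=P$ if and only if two conditions hold. First, when FPS is run on $P$ alone, all radii exceed $t$. Second, each $x\in X\setminus P$ loses to the selected point at every step of that run, and satisfies $\dist(x,P)\le t$. The second condition has the form $X\setminus P\subset A_t(P)$, for a measurable set determined by $P$.

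Sum over the subsets $P$ and apply the multivariate Mecke formula \cite{lp}. It shows that, conditionally on $P_t=P$, the remaining points have the law of the Poisson process conditioned to lie in $A_t(P)$. This is the Poisson process with intensity $I\mu$ restricted to $A_t(P)$.

The set $P_{t_j}$ determines everything selected in earlier windows. It also determines the sets $W(c,j)$, which are disjoint for different cells. Hence, given $P_{t_j}$, the probability that $l$ specified cells each receive an unlikely point in window $j$ is at most $\theta^l$. Conditioning on the windows in turn, the probability that $J$ specified distinct cells receive unlikely points in specified windows is at most $\theta^J$.

The cells of a chain are distinct, and there are at most $K\nu^{2J}$ choices for them. There are at most $4^J$ choices for $J$ positions in the chain. The window indices at these positions are non-decreasing, which leaves $\binom{2J-1}{J}\le4^J$ choices. The total probability is at most $K(16\nu^2\theta)^J=K2^{-J}$.
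\end{proof}

The last lemma says that a small uncovered part of the surface has a short boundary, so that it grows slowly as the covering balls shrink.

\begin{lemma}\label{l:shell}
Let $S$ and $\mu$ be as in Theorem \ref{t:random}(a), and let $c$ be a regular cell with chosen point $z$. Let $P\subset S$ have pairwise distances at least $R$, and let $R\le t-s<t\le2R$. Put $V=\set{x\in B(z,2R):\dist(x,P)>t}$. Then
$$\mu\set{x\in c:\ t-s<\dist(x,P)\le t}=O\Big(s\,(R\,\mu(V))^{1/3}+s\,(Rs)^{1/2}\Big).$$
\end{lemma}

\begin{proof}
We may replace $\mu$ by area and rescale to $R=1$. Only $O(1)$ points of $P$ lie within distance $4$ of $z$. Each has the form $p=(u_p,\psi(u_p))$. For such a point put
$$\delta_p(u)=|(u,\psi(u))-p|.$$
The bounds on $\psi$ have three consequences. The function $\delta_p$ is 2-Lipschitz. Its derivative along rays from $u_p$ is at least $1/2$. The Hessian of $\delta_p^2$ is at least the identity.So on $\set{1\le\delta_p\le3}$ the polar angle $\vartheta$ around $u_p$ and the value $\delta_p$ are coordinates, in which area is comparable to $d\vartheta\,d\delta_p$. Also, for $1\le r\le2$ the level set $\Gamma=\set{\delta_p=r}$ is a closed convex $C^2$ curve. Its curvature is at least $1/8$, because $|\nabla\delta_p^2|\le8$ on it.

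Fix $p$ and $r\in(t-s,t]$. Let $\Theta$ be the set of angles at which the surface point $x$ over $\Gamma$ lies in $c$ and has $\dist(x,P)=r$. Put $h=\max\set{s,\mu(V)^{2/3}}$. It suffices to prove that $|\Theta|=O(\sqrt h)$, since we can then integrate over $r$ and sum over $p$. We may assume $h\le1/20$. We split $\Theta$ into two parts.

First consider the angles for which all other points of $P$ are farther than $r+10h$ from $x$. The surface points over the same ray with $r+h<\delta_p\le r+2h$ are within $8h$ of $x$. They are farther than $r+h>t$ from every point of $P$, so they lie in $V$. These angles therefore have measure $O(\mu(V)/h)=O(\sqrt h)$.

For each remaining angle there is $p'\in P\setminus\set p$ with $r\le|x-p'|\le r+10h$. It is one of the $O(1)$ points considered above, and $f=\delta_{p'}^2-\delta_p^2$ satisfies $0\le f\le50h$ at that angle. With $e=2(u_p-u_{p'})$, which has $|e|\ge1$, we have
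$$f(u)=\langle u,e\rangle+2\langle\psi(u),\psi(u_p)-\psi(u_{p'})\rangle+\text{const}.$$
The gradient and Hessian of the middle term have norm at most $10^{-4}|e|$.

Parametrize $\Gamma$ by arc length, with unit tangent $\tau$. Since $\tau$ turns monotonically, $\Gamma$ splits into four arcs. On two of them $|\langle\tau,e\rangle|\ge|e|/\sqrt2$, and there $|f'|\ge1/2$. On the other two the normal component of $e$ is at least $|e|/\sqrt2$, and the curvature bound gives $|f''|\ge1/20$. On each arc, therefore, the set $\set{0\le f\le50h}$ has length $O(\sqrt h)$. The curve stays at distance at least $1/2$ from $u_p$, so the corresponding angles also have measure $O(\sqrt h)$.
\end{proof}

\end{document}
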